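\documentclass[letterpaper]{amsart}
\usepackage{mathtools,amssymb,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title[Equilibrium in a Targeted Advertising Oligopoly]{Existence and Nonexistence of Open-Loop Equilibrium in a Targeted Advertising Oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the targeted advertising model of Fletcher and Howell, each firm runs one campaign to recruit uncommitted consumers and another to poach the customers of its competitors. In this work, the oligopolies in which an open-loop Nash equilibrium is guaranteed to exist are identified, for any number of firms, finite horizon, discount rate, and common rate of sales decay. A pure equilibrium exists for every market size, recruiting effectiveness, and initial state if and only if all firms have the same poaching strength, measured by the profit rate times the square of the poaching effectiveness. Any inequality of these strengths rules out pure equilibrium when a weakest poacher is a sufficiently effective recruiter in a large, unsaturated market in which its competitors start small. The nontargeted model, in contrast, always has a pure equilibrium. Mixed equilibria of the targeted model always exist. In the situation just described, if the competitors recruit weakly, the recruiter's limiting strategy is with positive probability to suspend recruiting and then to capture the whole market potential at a random date.
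\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A firm that can tell its competitors' customers from uncommitted consumers can schedule two campaigns separately. We call the first \emph{poaching} and the second \emph{recruiting}. When advertising is purchased in advance, the usual prediction for such a market is an \emph{open-loop Nash equilibrium}: a schedule for each firm that is optimal against the schedules of the others. It is normally computed by solving the two-point boundary value problem supplied by the maximum principle. This procedure presumes that an equilibrium exists and that the necessary conditions are sufficient. The purpose of this work is to determine when these presumptions are justified under targeting.

Differential games of advertising built on the Lanchester and Vidale--Wolfe dynamics go back to Case \cite{Case} and Deal \cite{Deal}; see \cite{Huang,JZ} for surveys. Fruchter and Kalish \cite{FK} studied open-loop and closed-loop strategies in a duopoly, Fruchter \cite{Fruchter} treated an expanding oligopoly, and Wang and Wu \cite{WW} allowed for sales decay. Explicit feedback equilibria are available for modified dynamics \cite{Sorger}, including duopolies with separate generic and offensive campaigns \cite{Bass,JS}. Fletcher and Howell \cite{FH} kept the Lanchester dynamics and gave each firm separate poaching and recruiting controls. They derived the optimality conditions for two firms, assumed that these conditions are solvable, and left the game with more firms untreated.

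Classical existence theory, such as \cite{Varaiya}, relies on linear dynamics and convexity. In the model of \cite{FH} the dynamics are bilinear, and a firm's profit need not be concave in its own controls. Open-loop equilibria can fail to exist in linear-quadratic games \cite{Engwerda}, but there the best replies are unbounded, whereas here they are bounded. They can also fail in games of timing, whose payoffs are typically discontinuous \cite{Karlin,SS}, and a simulated contest among three campaign schedules without a pure equilibrium is reported in \cite{NF}. We know of no earlier existence or nonexistence theorem for the targeted model.

The answer depends on one number for each firm. Let $m$ be the market size, $q_k$ the gross profit rate of firm $k$, and $\rho_k$ and $\sigma_k$ its effectiveness to effort ratios in poaching and recruiting. Its \emph{poaching strength} is $\kappa_k=mq_k\rho_k^2/2$. For $n\ge2$ firms, a finite horizon, any discount rate $r\ge0$, and any common decay rate $c\ge0$, we prove the following.
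\begin{itemize}
\item If $\kappa_1=\cdots=\kappa_n$, a pure open-loop equilibrium exists, however much the firms differ in recruiting effectiveness and initial share. If the market is initially neither empty nor saturated, every solution of the boundary value problem is an equilibrium (Theorem \ref{thm:equal}).
\item If the $\kappa_k$ are not all equal and $\kappa_1$ is the smallest, there is no pure open-loop equilibrium when $m$ is large, the other firms start with small shares, some consumers are uncommitted, and $\sigma_1$ is large enough (Theorem \ref{thm:main}). The failure persists on an open set of parameters.
\item Mixed equilibria always exist. In the preceding situation, if $\sigma_2,\ldots,\sigma_n$ are small, only firm 1 randomizes. In the limit $\sigma_1\to\infty$, with positive probability it suspends recruiting and later takes the entire market potential at once, at a date that cannot be predicted (Theorem \ref{thm:blitz} and Lemma \ref{lem:rivals}).
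\end{itemize}

The reason for the failure is that the market potential is a shelter. An uncommitted consumer earns the firm nothing, but cannot be poached. If the recruiter takes the market at once, stronger competitors poach so heavily that it would have done better to wait. If it waits until a known date, they intensify their poaching on that date, and it would have done better to choose another. The nontargeted model has no such difficulty (Proposition \ref{prop:non}). Equal strengths lie on the boundary of this phenomenon, and existence in that case rests on a global inequality, proved in Section \ref{sec:equal}, that takes the place of concavity.

Table \ref{tab:related} places these results among related works. Our theorems concern open-loop strategies. The closed-loop rules proposed in \cite{FH} do not provide a substitute, as Remark \ref{rem:closed} shows.

\begin{table}[ht]
\caption{Summary of Related Works}\label{tab:related}
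\small
\begin{tabular}{lccl}\hline
 & Firms & Targeting & Open-loop equilibrium\\\hline
Deal \cite{Deal} & 2 & No & Computed numerically\\
Fruchter \cite{Fruchter} & $n$ & No & Boundary value problem\\
J{\o}rgensen and Sigu\'e \cite{JS} & 2 & Yes & Not treated\\
Fletcher and Howell \cite[\S3.1]{FH} & 2 & Yes & Boundary value problem\\
This work & $n$ & Yes & Existence and nonexistence\\\hline
\end{tabular}
\end{table}

\section{The Advertising Models}\label{sec:models}

Let $x_k(t)$ be the market share of firm $k=1,\ldots,n$ at time $t\in[0,T]$, let $S=\sum_kx_k$, and let $\ep=1-S$ be the market potential. The initial values $x_k^0$ and $\ep^0$ are nonnegative. Firm $k$ exerts effort $u_k\ge0$ towards its competitors' customers and $v_k\ge0$ towards the market potential. It is convenient to use the rates $a_k=\rho_ku_k$ and $b_k=\sigma_kv_k$ as controls, and to write
\[
A=\sum_{j}a_j,\quad B=\sum_jb_j,\quad \alpha_k=A-a_k,\quad\beta_k=B-b_k,\quad y_k=S-x_k.
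\]
The targeted model of \cite{FH} is
\begin{equation}\label{eq:model}
\dot x_k=\underbrace{b_k\ep}_{\text{recruiting}}+\underbrace{a_ky_k}_{\text{poaching}}-\underbrace{(\alpha_k+c_k)x_k}_{\text{losses}},
\end{equation}
where $c_k\ge0$ is a constant decay rate. Throughout, $m,q_k,\rho_k,\sigma_k>0$, $r\ge0$, and
\[
\av{f}=\int_0^Te^{-rt}f(t)\,dt.
\]
The profit of firm $k$ is $\av{Q_kx_k-u_k^2-v_k^2}$, with $Q_k=mq_k$. After division by $Q_k$ it becomes
\begin{equation}\label{eq:J}
J_k=R_k-\av{\frac{a_k^2}{2\kappa_k}+\frac{b_k^2}{2\eta_k}},\qquad R_k=\av{x_k},\quad\kappa_k=\frac{Q_k\rho_k^2}{2},\quad\eta_k=\frac{Q_k\sigma_k^2}{2}.
\end{equation}

A \emph{plan} of firm $k$ is a pair $(a_k,b_k)$ of nonnegative functions in $L^2(0,T)$. A \emph{pure equilibrium} is a profile of plans in which each plan maximizes its firm's profit against the others. In a \emph{mixed equilibrium} the firms draw their plans independently and privately at time $0$, and maximize expected profit. From now on, ``equilibrium'' means open-loop Nash equilibrium.

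\subsection{Best Replies and Mixed Equilibrium}

The vector $(\ep,x_1,\ldots,x_n)$ is the law of a Markov chain on $\{0,1,\ldots,n\}$ that describes one consumer. The chain jumps from $0$ to $k$ at rate $b_k$, from $j\notin\{0,k\}$ to $k$ at rate $a_k$, and from $k$ to $0$ at rate $c_k$. Fix $k$, and let $V_j(t)\in[0,T]$ be the expected time spent in $k$ during $[t,T]$, discounted to $t$, by a consumer who is in state $j$ at time $t$. Pairing the linearized forward equation with the backward equation for $V$ shows that the derivative of $R_k$ in the direction $(\delta a,\delta b)$ of firm $k$'s plan is
\begin{equation}\label{eq:grad}
\Bigl\langle\delta a\sum_{j\ne0,k}(V_k-V_j)x_j+\delta b\,(V_k-V_0)\ep\Bigr\rangle.
\end{equation}
Both marginal revenues are at most $T$ in absolute value. Hence a plan outside
\[
\mathcal P_k=\{0\le a_k\le\kappa_kT,\ 0\le b_k\le\eta_kT\}
\]
is strictly improved by truncation, whatever the competitors do. We give the convex set $\mathcal P_k$ the weak topology of $L^2$, in which it is compact and metrizable.

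We will often use the following standard fact. If the coefficients of a linear differential system are uniformly bounded and converge weakly, and the initial or terminal data converge, then the solutions converge uniformly. Indeed, the solutions are equi-Lipschitz, and every uniform limit solves the limiting integral equation. In particular, $R_k$ is continuous on $\prod_j\mathcal P_j$.

\begin{lemma}\label{lem:basic}
The targeted game always has a mixed equilibrium. For fixed $n$ and $T$, the set of parameters $(Q_k,\rho_k,\sigma_k,c_k,x_k^0,r)$ for which it has a pure equilibrium is closed in the set of admissible parameters.
\end{lemma}

\begin{proof}
The cost in \eqref{eq:J} is weakly lower semicontinuous and depends only on the firm's own plan. Consider pure equilibria for a convergent sequence of parameters. They are uniformly bounded, so a subsequence converges weakly. The profit of firm $k$ at the limit is at least the upper limit of its equilibrium profits. The profit from any fixed bounded deviation converges. The limit is therefore an equilibrium.

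The same argument, with fixed parameters, shows that the best-reply correspondence on profiles of probability measures on the sets $\mathcal P_k$ has a closed graph. Its values are nonempty and convex. Such a correspondence on a compact convex subset of a locally convex space has a fixed point \cite{Fan,Glicksberg}.
\end{proof}

\subsection{Nash Equilibrium of the Nontargeted Model}

In the nontargeted model of \cite{FH}, firm $k$ has the single control $a_k$. The dynamics are \eqref{eq:model} with $b_k=a_k$, and the profit is $\av{x_k-a_k^2/(2\kappa_k)}$. The next result is elementary and is included for comparison. It uses the fact that positive mixtures of exponentials of affine functionals are log-convex, which is familiar from the theory of positive systems \cite{Colaneri,Kingman}.

\begin{proposition}\label{prop:non}
For all parameters, the nontargeted game has a pure equilibrium, and all of its equilibria are pure.
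\end{proposition}

\begin{proof}
We have
\[
1-x_k(t)=(1-x_k^0)e^{-\int_0^t(A+c_k)}+\int_0^t(\alpha_k(\tau)+c_k)e^{-\int_\tau^t(A+c_k)}\,d\tau,
\]
which is convex in $a_k$. The expected profit is thus strictly concave in $a_k$ against any mixed strategies, so best replies are pure. A mixed equilibrium exists by the proof of Lemma \ref{lem:basic}.
\end{proof}

\section{The Targeted Model with Equal Poaching Strengths}\label{sec:equal}

From here on $c_1=\cdots=c_n=c$, unless stated otherwise.

\subsection{Optimality Conditions}

In this subsection the $\kappa_k$ are arbitrary. From \eqref{eq:model},
\begin{equation}\label{eq:state}
\dot\ep=c-(B+c)\ep,\qquad\dot y_k=\alpha_kS+\beta_k\ep-(A+c)y_k.
\end{equation}
The backward equations show that $\lambda=V_k-V_j$ is the same for all distinct firms $k$ and $j$. Together with $\mu_k=V_k-V_0$, it satisfies
\begin{equation}\label{eq:costate}
\dot\lambda=(A+c+r)\lambda-1,\qquad\dot\mu_k=(B+c+r)\mu_k-h_k,\qquad\lambda(T)=\mu_k(T)=0,
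\end{equation}
where
\[
h_k=1-(\alpha_k-\beta_k)\lambda.
\]
Note that $0<\lambda\le T$ on $[0,T)$ and $|\mu_k|\le T$. By \eqref{eq:grad}, a pure equilibrium satisfies
\begin{equation}\label{eq:foc}
a_k=\kappa_k\lambda y_k,\qquad b_k=\eta_k(\mu_k\ep)_+,\qquad k=1,\ldots,n.
\end{equation}
We call a solution of the boundary value problem \eqref{eq:state}--\eqref{eq:foc} an \emph{extremal}. For $n=2$ these are the optimality conditions of \cite{FH}, with the constraint $b_k\ge0$ taken into account. The right-hand sides of \eqref{eq:foc} define a continuous map of $\prod_k\mathcal P_k$ into itself. By the Schauder--Tychonoff theorem, an extremal always exists.

Integrating the derivative of $e^{-rt}\lambda y_k$ gives a formula valid for every profile of plans:
\begin{equation}\label{eq:R}
R_k+\lambda(0)y_k(0)=\av{S-\lambda(\alpha_kS+\beta_k\ep)}=\av{1-\alpha_k\lambda-h_k\ep}.
\end{equation}
Thus $h_k$ is the rate at which firm $k$ loses by leaving a consumer uncommitted. When $h_k<0$, the firm prefers to leave the consumer in the shelter. Finally,
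\[
\ep(t)=\ep^0e^{-\int_0^t(B+c)}+c\int_0^te^{-\int_\tau^t(B+c)}d\tau,\qquad\lambda(t)=\int_t^Te^{-\int_t^\tau(A+c+r)}d\tau.
\]
Therefore $\ep(t)$, $\lambda(t)$ and $\ep(t)\lambda(t)$ are log-convex, and so convex, in the controls. The product $S\lambda$ in \eqref{eq:R} is the obstruction to concavity of $R_k$.

\begin{remark}\label{rem:closed}
The closed-loop rules of \cite[Theorem 3.2]{FH}, modeled on those of \cite{FK}, use \eqref{eq:foc} with the costates frozen along an extremal and the shares taken at their current values. For $n=2$, a common decay rate, and $x_1^0,x_2^0>0$, they do not form a Nash equilibrium. Suppose that firm 2 follows its rule, while firm 1 keeps $b_1$ and varies $a_1$. Then $\ep$ is unchanged and
\[
\dot x_2=b_2\ep+\kappa_2\lambda(S-x_2)^2-(a_1+c)x_2.
\]
Perturbations of $x_2$ decay at the rate $A+a_2+c$. The marginal profit of $a_1$ is therefore $(\lambda'-\lambda)x_2$, where $\lambda'$ solves the equation for $\lambda$ with $A+a_2$ in place of $A$. Since $\lambda'<\lambda$ and $a_1>0$ on $[0,T)$, firm 1 gains by poaching less. The verification in \cite{FH} treats the state-dependent rules as if their values were unaffected by a deviation.
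\end{remark}

\subsection{Nash Equilibrium}

\begin{theorem}\label{thm:equal}
Assume that the firms have a common decay rate and that $\kappa_1=\cdots=\kappa_n$. Then the targeted game has a pure equilibrium for all $\sigma_1,\ldots,\sigma_n$, $r$, $T$ and initial shares. If $0<\ep^0<1$, the pure equilibria are exactly the extremals.
\end{theorem}

\begin{proof}
The cases $\ep^0\in\{0,1\}$ follow from the others by Lemma \ref{lem:basic}. Let $0<\ep^0<1$, so that $0<\ep<1$ on $[0,T]$, and fix an extremal. Multiplying time by $\sqrt{\kappa_1}$ and dividing all rates by $\sqrt{\kappa_1}$, we may assume that every $\kappa_k=1$. Fix a firm $k$, drop its index, and put $N=n-1$. We show that no deviation $(a+\delta a,b+\delta b)$ is profitable. Quantities under the deviation carry a tilde.

\medskip\noindent{\bf Step 1: Signs along the extremal.}
Summing \eqref{eq:foc} gives $A=N\lambda S$. Put
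\[
\gamma=1-A\lambda=1-N\lambda^2S,\qquad\text{so that}\qquad\dot\lambda=(c+r)\lambda-\gamma.
\]
Since $\dot S\ge-cS$,
\[
\dot\gamma=2A\gamma-N\lambda^2\bigl(2(c+r)S+\dot S\bigr)\le2A\gamma.
\]
As $\gamma(T)=1$, it follows that $0<\gamma\le1$ on $[0,T]$. Consequently
\[
g:=1-\alpha\lambda=\gamma+\lambda^2y>0,\qquad h=g+\beta\lambda\ge g,
\]
and $b=\eta\mu\ep>0$ on $[0,T)$. We also write $\alpha=\omega A$, where $\omega=1-y/(NS)\in[0,1]$.

\medskip\noindent{\bf Step 2: The effect of a change in recruiting.}
Define
\[
L[f](t)=\frac1{\ep(t)}\int_0^t\ep(\tau)f(\tau)e^{-\int_\tau^t(B+c)}\,d\tau,\qquad\text{so that}\quad\frac{d}{dt}L[f]=f-\frac c\ep L[f].
\]
Set
\[
\zeta=\log(\ep/\tilde\ep),\qquad\zeta_1=L[\delta b],\qquad z=L[b],\qquad\chi=L[(\delta b)^2/b].
\]
The function $\chi$ is finite on $[0,T)$. The linear part of $\zeta$ in $\delta b$ is $\zeta_1$, so log-convexity gives $\zeta\le\zeta_1$. For the particular deviation $\delta b=-b$, this inequality and $\tilde\ep\le1$ give $z\le-\log\ep$. Hence
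\begin{equation}\label{eq:z}
\ep z\le-(1-S)\log(1-S)\le S(1-S/2).
\end{equation}
By \eqref{eq:costate} and Tonelli's theorem, $\av{h\ep L[f]}=\av{\mu\ep f}$ for $f\ge0$. Therefore
\begin{equation}\label{eq:cost}
\av{(\delta b)^2/\eta}=\av{h\ep\chi}\ge\av{g\ep\chi}.
\end{equation}

Let $s=\tilde S-S=\ep(1-e^{-\zeta})$ and $D=\ep\zeta_1-s$. Let $\xi$ be the point nearest to $0$ in the interval $[1-e^{-\zeta},\zeta_1]$, which contains $\zeta$. Then
\begin{equation}\label{eq:xi}
0\le\ep\xi-s\le D,\qquad\xi^2\le z\chi,\qquad\ep\xi^2\le2D.
\end{equation}
The first assertion is immediate. The second follows from $\xi^2\le\zeta_1^2$ and the Cauchy--Schwarz inequality. For the third, note that $2D/\ep\ge2(\zeta-1+e^{-\zeta})$. This is at least $\zeta^2$ when $\zeta\le0$ and at least $(1-e^{-\zeta})^2$ when $\zeta\ge0$, and both squares are at least $\xi^2$.

\medskip\noindent{\bf Step 3: Elimination of the change in poaching.}
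The linear part $\ell$ of $\tilde\lambda-\lambda$ solves $\dot\ell=(A+c+r)\ell+\lambda\,\delta a$ with $\ell(T)=0$. By convexity,
\[
\tilde\lambda\ge\lambda+\ell,\qquad\tilde\ep\tilde\lambda\ge\ep\lambda+\ep\ell-\lambda\ep\zeta_1.
\]
Insert these bounds in the middle expression of \eqref{eq:R}, and use $\tilde S\ge0$ and $s=\ep\zeta_1-D$. This gives
\[
\tilde R-R\le\Bigl[\av{h\ep\zeta_1-(\alpha S+\beta\ep)\ell}-y(0)\ell(0)\Bigr]-\av{gD+\alpha s\ell}.
\]
The square bracket is the first variation of $R$. It equals $\av{\lambda y\,\delta a+\mu\ep\,\delta b}$, which is also the first variation of the cost.

Let $w$ solve $\dot w=\alpha s-(A+c)w$ with $w(0)=0$. Integrating the derivative of $e^{-rt}\ell w$ gives $-\av{\alpha s\ell}=\av{\lambda w\,\delta a}$. With \eqref{eq:cost} we obtain
\begin{equation}\label{eq:gain}
2(\tilde J-J)\le\av{2\lambda w\,\delta a-(\delta a)^2-2gD-g\ep\chi}\le\av{\lambda^2w^2-2gD-g\ep\chi}.
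\end{equation}

\medskip\noindent{\bf Step 4: An estimate for $w$.}
The function $y+w$ starts at $y(0)\ge0$ and has derivative $\alpha\tilde S+\beta\ep-(A+c)(y+w)$. Thus $w\ge-y$. The function $P=\lambda/(NS)$ satisfies $PA=\lambda^2$ and $\dot P\le(2c+r)P$, so
\[
\frac d{dt}\bigl(e^{-rt}Pw^2\bigr)\le2e^{-rt}\lambda^2(\omega sw-w^2).
\]
Since $Pw^2$ vanishes at both endpoints, $\av{\lambda^2w^2}\le\av{\lambda^2(2\omega sw-w^2)}$. By \eqref{eq:xi} and $w\ge-y$,
\[
2\omega sw-w^2=(2\omega\ep\xi w-w^2)-2\omega(\ep\xi-s)w\le\omega^2\ep^2\xi^2+2yD.
\]
Substitute this in \eqref{eq:gain}, recall that $g=\gamma+\lambda^2y$, and apply the last two bounds in \eqref{eq:xi}. The result is
\begin{equation}\label{eq:G}
2(\tilde J-J)\le\av{(\lambda^2\omega^2\ep-\gamma)\ep\xi^2-g\ep\chi}\le-\av{G\chi},
\end{equation}
where
\[
G=\ep(\gamma+\lambda^2y)-(\lambda^2\omega^2\ep-\gamma)_+\,\ep z.
\]

The function $G$ does not depend on the deviation, but we have no pointwise sign for it. It suffices to find a Lipschitz function $W\ge0$, vanishing near $T$, such that
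\begin{equation}\label{eq:W}
H:=G+\dot W-(r+c/\ep)W\ge0\quad\text{almost everywhere}.
\end{equation}
Indeed, $\chi\ge0$ and $\dot\chi\ge-c\chi/\ep$, so \eqref{eq:W} gives $\frac d{dt}(e^{-rt}W\chi)\ge-e^{-rt}G\chi$. As $\chi(0)=0$, integration yields $\av{G\chi}\ge0$, and \eqref{eq:G} then gives $\tilde J\le J$.

\medskip\noindent{\bf Step 5: Construction of $W$.}
Put
\[
\theta=\frac1{N\lambda^2},\qquad\bar y=\min\Bigl(y,\frac{NS}n\Bigr),\qquad\bar\omega=1-\frac{\bar y}{NS}.
\]
Then $S=\theta(1-\gamma)\le\theta$, $\ep=1-\theta+\theta\gamma$, and $\bar\omega\ge\max(\omega,N/n)$. Almost everywhere,
\begin{equation}\label{eq:ybar}
\dot{\bar y}\ge A(\bar\omega S-\bar y)-c\bar y.
\end{equation}
Where $\bar y=y$, this follows from \eqref{eq:state}. Where $\bar y=NS/n$, it follows from $\bar\omega S=\bar y$ and $\dot S\ge-cS$. Define
\[
W=\lambda^3\varphi\,\bar y,\qquad\varphi=\begin{cases}(1-\theta)(1-\theta/2),&\theta<1,\\0,&\theta\ge1.\end{cases}
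\]
This function is Lipschitz, and it vanishes near $T$ because $\lambda(T)=0$. Where $\theta\ge1$ we have $\gamma\ge N\lambda^2\ep$, so $H=G\ge0$ almost everywhere on that set.

Now let $\theta<1$. The derivative of $\lambda^3\varphi$ with respect to $\lambda$ is $\lambda^2\psi$, where
\[
\psi=3-\tfrac32\theta-\tfrac12\theta^2=\varphi+2-\theta^2.
\]
By \eqref{eq:ybar} and $A\lambda=1-\gamma$,
\begin{multline*}
\dot W-(r+c/\ep)W\ge\lambda^2\bigl[(1-\gamma)\varphi(\bar\omega S-\bar y)-\gamma\psi\bar y\bigr]\\
+\lambda^3\bar y\bigl[(c+r)(\psi-\varphi)-c\varphi/\ep\bigr].
\end{multline*}
The last bracket is nonnegative, because $\psi-\varphi\ge1$ and $\varphi\le1-\theta\le\ep$. Next, $\gamma/\lambda^2=N\theta\gamma$ and $\omega^2\ep-N\theta\gamma\le\bar\omega^2(1-\theta)$. With \eqref{eq:z} this gives
\[
G/\lambda^2\ge(1-\theta)N\theta\gamma+\ep\bar y-(1-\theta)\bar\omega^2S(1-S/2).
\]
We add these two estimates, using $\bar\omega S=S-\bar y/N$ and the identities
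\begin{align*}
(1-\gamma)\varphi&=(1-\theta)(1-S/2-\gamma),\\
\ep-\gamma\psi-(1-\gamma)\varphi&=(1-\theta)\bigl(\theta/2-\gamma(2+\theta)\bigr).
\end{align*}
We find
\begin{equation}\label{eq:H}
\frac H{\lambda^2(1-\theta)}\ge\gamma(N\theta-S)+\bar yM,
\end{equation}
where
\[
M=\frac\theta2+\frac{\bar\omega}N\Bigl(1-\frac S2\Bigr)-\gamma\Bigl(2+\theta-\frac1N\Bigr).
\]
If $M\ge0$, the right-hand side of \eqref{eq:H} is nonnegative. In any case, $\bar\omega\ge N/n$, $S\le\theta<1$ and $n\ge2$ imply
\[
M\ge\frac1n+\theta\Bigl(\frac14-\gamma\Bigr)-\gamma\Bigl(2-\frac1N\Bigr)\ge\frac1n-\gamma^2-\gamma\Bigl(2-\frac1N\Bigr).
\]
If $M<0$, then $\bar y\le N\theta/n$ shows that the right-hand side of \eqref{eq:H} is at least
\[
\theta\Bigl[\gamma(N-1+\gamma)+\frac NnM\Bigr]\ge\frac\theta n\Bigl[\gamma^2+N(N-2)\gamma+\frac Nn\Bigr]\ge\frac\theta n\Bigl[\gamma^2-\gamma+\frac12\Bigr]>0.
\]
This proves \eqref{eq:W}, and the theorem follows.
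\end{proof}

\section{The Targeted Model with Unequal Poaching Strengths}\label{sec:unequal}

In this section firm 1 is a highly effective recruiter: $\sigma_1$ is large and all other parameters are fixed. The obvious strategy for such a firm is to recruit every uncommitted consumer immediately. The market is then saturated from the outset, and \eqref{eq:state}--\eqref{eq:foc} formally reduce to
\begin{equation}\label{eq:sat}
\begin{aligned}
\dot x_j&=\kappa_j\lambda(1-x_j)-(K\lambda+c)x_j,&\qquad x_j(0)&=x_j^0,\quad j\ge2,\\
\dot\lambda&=K\lambda^2+(c+r)\lambda-1,&\lambda(T)&=0.
\end{aligned}
\end{equation}
Here $x_1=1-\sum_{j\ge2}x_j$ and $K=\sum_{k=1}^n\kappa_k(1-x_k)$, and only solutions with all $x_k\ge0$ are considered. We say that firm 1 is \emph{exposed} if every such solution satisfies
\begin{equation}\label{eq:exposed}
\lambda(0)^2\sum_{j\ge2}\kappa_j(1-x_j^0)>1.
\end{equation}
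This inequality reads $\alpha_1(0)\lambda(0)>1$: at time $0$, the expected loss to poaching exceeds the revenue from holding a customer. It does not involve $\sigma_1,\ldots,\sigma_n$.

\subsection{The Strategy of a Highly Effective Recruiter}

\begin{quote}
{\bf Question 1:} If recruiting is almost free for firm 1, when does it recruit?
\end{quote}

\begin{theorem}\label{thm:blitz}
Assume a common decay rate and $\ep^0>0$. Let $\sigma_1^i\to\infty$ with all other parameters fixed. For each $i$, suppose we are given an equilibrium, possibly mixed, in which firms $2,\ldots,n$ use pure strategies. Along a subsequence, $\beta_1^i$ converges almost everywhere to a function $\beta$, and the market potential $\ep^i$ converges in law in $L^1(0,T)$ to a right-continuous random path $\ep$ on $[0,T)$ with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, for every $t_0$ with $\ep(t_0)>0$ there is a date $\tau\in(t_0,T)$ such that
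\[
\dot\ep=c-(\beta+c)\ep\ \text{ on }[t_0,\tau),\qquad\ep(\tau-)>0=\ep(\tau).
\]
\item[(b)] Each fixed date in $(0,T)$ is a jump of $\ep$ with probability zero.
\item[(c)] If firm 1 is exposed, then $\ep$ has a jump in $(0,T)$ with positive probability.
\end{enumerate}
Consequently, if firm 1 is exposed and $\ep^0>0$, the game has no pure equilibrium for all sufficiently large $\sigma_1$.
\end{theorem}

\begin{proof}
{\bf Step 1: Passage to the limit.}
All poaching rates, and the recruiting rates of the firms $j\ge2$, are bounded uniformly in $i$. The optimality conditions of these firms are
\begin{equation}\label{eq:mixedfoc}
a_j^i=\kappa_j\E[\lambda^iy_j^i],\qquad b_j^i=\eta_j\bigl(\E[\mu_j^i\ep^i]\bigr)_+,\qquad j\ge2.
\end{equation}
For any profile in $\prod_k\mathcal P_k$ we have $h_j\ge-T^2\sum_k\kappa_k$, and therefore
\[
\frac d{dt}(\mu_j\ep)=(r\ep+c)\mu_j-h_j\ep\le(r+c)T+T^2\sum_k\kappa_k.
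\]
So the derivatives of the $b_j^i$ are bounded above uniformly in $i$. By Helly's theorem, we may assume that $b_j^i\to b_j$ almost everywhere, where $b_j$ is right-continuous, has left limits, and jumps only downward. We may also assume that $a_j^i\to a_j$ weakly. Put $\alpha=\sum_{j\ge2}a_j$ and $\beta=\sum_{j\ge2}b_j$.

The paths $\ep^i$ take values in $[0,1]$, and $\ep^i(t)-ct$ is nonincreasing. Such paths form a compact subset of $L^1$. The random pairs $(\ep^i,a_1^i)$ thus lie in a fixed compact metric space, with the weak topology on the second factor. After passing to a subsequence, Skorokhod's representation theorem lets us assume that they converge almost surely to a pair $(\ep,a)$. We take the right-continuous version of $\ep$, which jumps only downward.

For $j\ge2$ we have $\dot x_j=b_j\ep+a_j(1-\ep)-(A+c)x_j$. Neither this equation nor the equation for $\lambda$ contains $b_1$. Hence $x_j^i$ and $\lambda^i$ converge uniformly, almost surely, to the continuous solutions $x_j$ and $\lambda$ of the limiting equations. By \eqref{eq:mixedfoc},
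\begin{equation}\label{eq:aj}
a_j(t)=\kappa_j\E\bigl[\lambda(t)\bigl(1-\ep(t)-x_j(t)\bigr)\bigr],\qquad j\ge2.
\end{equation}
We use this version of $a_j$, which is right-continuous and has left limits.

\medskip\noindent{\bf Step 2: The limiting problem of firm 1.}
Let
\[
I(t)=e^{\int_0^t(\beta+c)},\qquad C(t)=\ep^0+c\int_0^tI,\qquad F=C-I\ep.
\]
When a path is generated by a recruiting rate $b_1$ against $\beta$, we have $F(0)=0$ and $\dot F=b_1(C-F)$. Let $\mathcal F$ be the set of right-continuous nondecreasing functions on $[0,T)$ with $0\le F\le C$, extended by $0$ to negative times. The analogous functions for the $i$th equilibrium converge in $L^1$, so the limiting $F$ belongs to $\mathcal F$.

For any $F\in\mathcal F$ and any poaching rate $a$, put $\ep=(C-F)/I$ and define, in accordance with \eqref{eq:R},
\begin{equation}\label{eq:Jhat}
\hat J(F,a)=\av{1-\alpha\lambda-h\,\frac{C-F}I-\frac{a^2}{2\kappa_1}}-\lambda(0)y_1(0).
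\end{equation}
Here $\lambda$ and $h=1-(\alpha-\beta)\lambda$ depend on $a$, but not on $F$.

We claim that the limiting pair $(F,a)$ almost surely maximizes $\hat J$. Almost every plan drawn in the $i$th equilibrium is a best reply. Dropping its recruiting cost and using lower semicontinuity of its poaching cost, we see that $\hat J(F,a)$ is at least the upper limit of firm 1's equilibrium profits. A fixed plan $(a',b')$ with $b'$ bounded has recruiting cost tending to $0$. Its profit therefore tends to $\hat J(F',a')$, where $F'$ is generated by $b'$. Finally, such functions $F'$ are dense in $\mathcal F$ for the $L^1$ norm. Indeed, given $F''\in\mathcal F$, the function
\[
F'(t)=\frac{1-\delta}\delta\int_{t-\delta}^tF''
\]
is Lipschitz and nondecreasing, with $F'(0)=0$ and $C-F'\ge\delta\ep^0$. It is generated by the bounded rate $\dot F'/(C-F')$, and it tends to $F''$ as $\delta\to0$. This proves the claim.

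Every maximizer satisfies the first-order condition
\begin{equation}\label{eq:a1}
a=\kappa_1\lambda y_1,\qquad\text{where}\quad\dot y_1=\alpha-(\alpha-\beta)\ep-(a+\alpha+c)y_1.
\end{equation}

\medskip\noindent{\bf Step 3: Proof of (a).}
Fix a maximizer $(F,a)$. We first show that
\begin{equation}\label{eq:extreme}
f\ge0\ \text{ and }\ F\pm f\in\mathcal F\qquad\Longrightarrow\qquad f=0\ \text{ almost everywhere}.
\end{equation}
Since $\hat J$ is affine in $F$, both $(F+f,a)$ and $(F-f,a)$ are maximizers. By the first equation in \eqref{eq:a1}, they have the same path $y_1$. The second equation then gives $(\alpha-\beta)f=0$ almost everywhere. Thus $h=1$ wherever $f>0$, and
\[
0=\hat J(F+f,a)-\hat J(F,a)=\av{f/I}.
\]
This proves \eqref{eq:extreme}.

Suppose that $\ep(t_0)>0$, that is, $F(t_0)<C(t_0)$. Choose $t_1<t_0<t_2<T$ so close together that $F(t_2)<C_1:=C(\max(t_1,0))$. Let
\[
f=\bigl(\min\{F-F(t_1),\,C_1-F\}\bigr)_+.
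\]
As $f$ is a $1$-Lipschitz function of $F$, both $F+f$ and $F-f$ are nondecreasing. Where $f>0$ we have $t>t_1$, $F-f\ge F(t_1)\ge0$, and $F+f\le C_1\le C$. So \eqref{eq:extreme} applies, and it shows that $F$ is constant near $t_0$.

Let $[t_0,\tau)$ be the longest interval starting at $t_0$ on which $F$ is constant. On it, $\ep$ solves the equation in (a), and $\ep(\tau-)>0$. Note that $h>0$ near $T$, since $\lambda(T)=0$. If $\tau=T$, replacing $F$ by $C$ on a short final interval would therefore increase \eqref{eq:Jhat}. Hence $\tau<T$. Since $F$ is not constant near $\tau$, the preceding paragraph gives $\ep(\tau)=0$.

\medskip\noindent{\bf Step 4: Proof of (b).}
The argument is in the spirit of those that exclude atoms in games of timing \cite{Karlin}. Suppose that a maximizer $F$ jumps at $\tau\in[0,T)$. Subtracting a small positive constant from $F$ on $[\tau,\tau+\delta)$ leaves it in $\mathcal F$. If $\tau>0$, the same is true of adding a small positive constant on $[\tau-\delta,\tau)$, for small $\delta$. Letting $\delta\to0$ in \eqref{eq:Jhat}, we obtain
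\begin{equation}\label{eq:jump}
h(\tau)\ge0,\qquad\text{and}\qquad h(\tau-)\le0\ \text{ if }\tau>0.
\end{equation}
Suppose now that a fixed $\tau\in(0,T)$ is a jump of $\ep$ with positive probability. By \eqref{eq:aj}, $\alpha(\tau)>\alpha(\tau-)$. By Step 1, $\beta(\tau)\le\beta(\tau-)$. Since $\lambda$ is continuous and positive at $\tau$, we get $h(\tau)<h(\tau-)$ almost surely. This contradicts \eqref{eq:jump}.

\medskip\noindent{\bf Step 5: Proof of (c).}
Suppose that $\ep$ almost surely has no jump in $(0,T)$. By (a), $\ep\equiv0$ and $F=C$. By \eqref{eq:mixedfoc}, $b_j^i\le\eta_jT\,\E\ep^i$, so $\beta=0$. The function $\hat J(C,\cdot)$ is strictly concave, so $a$ is deterministic, and hence so are $\lambda$ and the $x_j$. Equations \eqref{eq:aj} and \eqref{eq:a1} now show that $(x_2,\ldots,x_n,\lambda)$ solves \eqref{eq:sat}. Since $F$ jumps by $\ep^0>0$ at time $0$, \eqref{eq:jump} gives
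\[
0\le h(0)=1-\lambda(0)^2\sum_{j\ge2}\kappa_j(1-x_j^0).
\]
Thus firm 1 is not exposed.

Finally, if there were pure equilibria for a sequence $\sigma_1^i\to\infty$, the limiting path would be deterministic. For an exposed firm, (b) and (c) would then contradict each other.
\end{proof}

Property (a) says that, in the limit, firm 1 never recruits only part of the market potential. It either does not recruit or takes everyone. The next lemma shows that the equilibria considered in Theorem \ref{thm:blitz} do exist, and are the only ones, when the competitors recruit weakly.

\begin{lemma}\label{lem:rivals}
Assume a common decay rate. There is $\bar\sigma_j>0$, depending only on $Q_j,\rho_j,r$ and $T$, such that if $\sigma_j\le\bar\sigma_j$, then firm $j$ uses a pure strategy in every equilibrium.
\end{lemma}

\begin{proof}
A change $f$ in one control changes the generator of the consumer's chain by at most $2|f|$ in the $\ell^1$ operator norm, and the transition matrices have norm $1$. By Duhamel's formula, the second derivative of $R_j$ in two such directions $f,f'$ is at most $4T\|f\|_1\|f'\|_1\le4T^2\|f\|_2\|f'\|_2$ in absolute value, whatever the plans. By \eqref{eq:R}, $R_j$ is concave in $a_j$. The second variation of $J_j$ is therefore at most
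\[
8T^2\|\delta a\|_2\|\delta b\|_2+4T^2\|\delta b\|_2^2-e^{-rT}\bigl(\|\delta a\|_2^2/\kappa_j+\|\delta b\|_2^2/\eta_j\bigr).
\]
This form is negative definite when $\eta_j$ is small. The expected profit of firm $j$ is then strictly concave against any mixed strategies.
\end{proof}

\subsection{Nonexistence of Pure Equilibrium}

\begin{quote}
{\bf Question 2:} How unequal must the firms be for pure equilibrium to fail?
\end{quote}

\begin{theorem}\label{thm:main}
Fix $n\ge2$, $T>0$, $r\ge0$, a common decay rate $c\ge0$, and the numbers $q_k,\rho_k$. The targeted game has a pure open-loop equilibrium for every market size $m$, all $\sigma_1,\ldots,\sigma_n$, and every initial state if and only if
\begin{equation}\label{eq:iff}
q_1\rho_1^2=\cdots=q_n\rho_n^2.
\end{equation}
More precisely, suppose that \eqref{eq:iff} fails, and number the firms so that $q_1\rho_1^2$ is smallest. There are $m_0,\delta>0$ such that firm 1 is exposed whenever $m\ge m_0$ and $x_2^0,\ldots,x_n^0\le\delta$. For any such data with $\ep^0>0$, and any $\sigma_2,\ldots,\sigma_n$, there is no pure equilibrium for all sufficiently large $\sigma_1$. Each of these games has a neighborhood in the parameter space of Lemma \ref{lem:basic}, where unequal decay rates are allowed, in which there is no pure equilibrium.
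\end{theorem}

\begin{proof}
In view of Theorem \ref{thm:equal}, Theorem \ref{thm:blitz} and Lemma \ref{lem:basic}, it remains only to find $m_0$ and $\delta$. If they do not exist, there are solutions of \eqref{eq:sat} that violate \eqref{eq:exposed} along a sequence with $m\to\infty$ and $x_j^0\to0$ for $j\ge2$.

Multiply $t$ and $\lambda$ by $\sqrt m$. This preserves the form of \eqref{eq:sat} and \eqref{eq:exposed}, with the fixed strengths $\kappa_k=q_k\rho_k^2/2$, the rates $c/\sqrt m$ and $r/\sqrt m$, and the horizon $T\sqrt m$. We have $\lambda\ge0$ and $K\ge(n-1)\kappa_1$. Moreover $\lambda^2\le1/((n-1)\kappa_1)$, since above this level $\lambda$ increases and could not return to $0$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a solution on $[0,\infty)$ of
\[
\dot x_j=\lambda\bigl(\kappa_j(1-x_j)-Kx_j\bigr),\quad x_j(0)=0,\qquad\dot\lambda=K\lambda^2-1,\quad\lambda\ge0.
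\]
This solution satisfies $K_0\lambda(0)^2\le1$, where $K_0=\sum_{j\ge2}\kappa_j$.

At a zero of $\lambda$ we would have $\dot\lambda=-1$, so $\lambda>0$ everywhere. It follows that $x_j(t)>0$ for $t>0$ and $j\ge2$. Since $\kappa_1$ is the smallest strength and the strengths are not all equal,
\[
K(t)=K_0-\sum_{j\ge2}(\kappa_j-\kappa_1)x_j(t)<K_0\qquad\text{for }t>0.
\]
Hence $\dot\lambda<K_0\lambda^2-1$ for $t>0$. By comparison, $K_0\lambda^2\le1$ for all $t$, and so $\lambda$ is strictly decreasing. For $t\ge1$ we then have $\dot\lambda\le K_0\lambda(1)^2-1<0$. This forces $\lambda$ to become negative, which is a contradiction.
\end{proof}

In all of these games the boundary value problem \eqref{eq:state}--\eqref{eq:foc} still has a solution. A numerical method may well find it, but some firm has a profitable deviation from it.

\subsection{An Explicit Condition for Duopoly}

\begin{quote}
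{\bf Question 3:} How long must the horizon be for the weaker poacher to be exposed?
\end{quote}

\begin{proposition}\label{prop:duo}
Let $n=2$, $c=r=0$, $x_2^0=0$ and $\kappa_1<\kappa_2$. Then firm 1 is exposed if and only if
\[
T>T^*:=\int_0^1\frac{2\,ds}{\sqrt{(\kappa_2-\kappa_1)(1+s^4)+2(\kappa_1+\kappa_2)s^2}}.
\]
Equivalently, firm 1 is exposed if and only if it ends with less than half of the market in \eqref{eq:sat}.
\end{proposition}

\begin{proof}
Write $x=1-x_2$ and $p(x)=\kappa_2x^2-\kappa_1(1-x)^2$, so that $p'=2K>0$. The system \eqref{eq:sat} becomes $\dot x=-\lambda p(x)$ and $\dot\lambda=K\lambda^2-1$, with $x(0)=1$ and $\lambda(T)=0$. It has a solution, since it describes the extremals for the initial state $x_1^0=1$. The zero of $p$ is a rest point of the first equation, so $p(x)>0$ along any solution.

The quantity $\lambda^2p(x)-2x$ is constant. With $x_T=x(T)$, we get $\lambda^2p(x)=2(x-x_T)$. In particular $\kappa_2\lambda(0)^2=2(1-x_T)$, so \eqref{eq:exposed} holds exactly when $x_T<1/2$. Furthermore,
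\[
T=\int_{x_T}^1\frac{dx}{\sqrt{2(x-x_T)p(x)}}=\sqrt{2(1-x_T)}\int_0^1\frac{ds}{\sqrt{p\bigl(x_T+(1-x_T)s^2\bigr)}}.
\]
The right-hand side is strictly decreasing in $x_T$, and it equals $T^*$ at $x_T=1/2$.
\end{proof}

Dropping the term $s^4$ gives
\[
T^*\le\sqrt{\frac2{\kappa_1+\kappa_2}}\;\operatorname{arsinh}\sqrt{\frac{2(\kappa_1+\kappa_2)}{\kappa_2-\kappa_1}},
\]
so the critical horizon grows at most logarithmically as the gap between the firms closes. For example, the simulations in \cite{FH} use $Q_1=Q_2=1$, $\rho_1=1$ and $\rho_2=1.2$. Then $\kappa_1=0.5$, $\kappa_2=0.72$ and $T^*<2.5$. With these values, a new market ($x_1^0=x_2^0=0$) without decay or discounting has no pure equilibrium if $T\ge2.5$ and $\sigma_1$ is large enough.

\section{Summary}\label{sec:summary}

The existence of open-loop equilibrium in the targeted advertising oligopoly was studied for any number of firms and any finite horizon, under a common rate of sales decay. The main conclusions are as follows.
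\begin{itemize}
\item Without targeting, a pure equilibrium always exists. With targeting, it is guaranteed across all market sizes, recruiting ratios and initial states exactly when the poaching strengths are equal.
\item With equal strengths, in a market that is initially neither empty nor saturated, the maximum principle is sufficient as well as necessary. With unequal strengths, all of its solutions may fail to be equilibria.
\item An exposed firm that recruits very effectively against weakly recruiting competitors must randomize its schedule, although its advertising costs are strictly convex.
\end{itemize}
Several questions are not settled here.
\begin{itemize}
\item The threshold for $\sigma_1$ in Theorem \ref{thm:blitz} comes from a compactness argument, and no numerical value for it has been obtained.
\item Theorem \ref{thm:equal} does not assert uniqueness, and it does not cover unequal decay rates.
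\item The theorems do not address feedback equilibria, in which competitors can observe a recruiting campaign and respond to it.
\end{itemize}

\end{document}
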